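# Subtractive Mixtures versus Monotonic Circuits: A Robust and Nearly Maximal Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared subtractive mixtures can be exponentially smaller than monotonic probabilistic circuits. However, the known separation leaves the constant in the exponent open, and it concerns the exact representation of a distribution that is almost uniform. We remove both limitations. For every $\varepsilon>0$, we give a shallow squared mixture of polynomial size over $n$ Boolean variables such that every smooth and decomposable monotonic circuit within total variation distance $1-\varepsilon$ of it has size $\Omega(2^n/n^2)$. This is optimal up to the factor $n^2$, since size $O(2^n)$ suffices for any distribution. The construction is randomized, and we complement it with an explicit one that requires size $2^{\Omega(n)}$ at the same error.

## 1 Introduction

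A mixture model builds a distribution from a weighted sum of simple components. Probabilistic circuits (PCs) nest such sums with products, and are called *monotonic* if all their weights and inputs are non-negative. Loconte et al. (2024) allow negative weights and restore non-negativity by squaring. The simplest of their squared non-monotonic PCs (NPC²s) is the shallow *squared non-monotonic mixture model* (squared NMM)

$$p(\mathbf X)\ \propto\ \Big(\sum\nolimits_{i=1}^K w_i\,c_i(\mathbf X)\Big)^2,\qquad w_i\in\mathbb R, \tag{1}$$

where we take each component $c_i$ to be a product of univariate functions.

Their main theorem concerns the function $(1-\sum_{vw\in E}X_vX_w)^2$ on an $n$-vertex expander. It is a small squared NMM, yet every *structured-decomposable* monotonic PC computing it has size $2^{\Omega(n)}$. They conjectured a similar bound for all decomposable monotonic PCs. This now follows from a theorem of Cavalar et al. (2025), as pointed out by Gonçalves & Zuidberg Dos Mártires (2026).

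These results do not show that subtraction helps to *approximate* a distribution. For uniform $\mathbf X$, the sum $\sum_{vw\in E}X_vX_w$ has mean $\Theta(n)$ and standard deviation $O(\sqrt n)$. The separating distribution is therefore within total variation distance $O(n^{-1/2})$ of the uniform one, which is a single product. They also leave open how close to the trivial upper bound $O(2^n)$ the cost of monotonicity can be.

In this paper, we show that *a squared NMM of polynomial size can be almost as hard to approximate as an arbitrary probability table*.

| | Monotonic PCs covered | Total variation error | Size lower bound |
|---|---|---|---|
| Loconte et al. (2024) | structured-decomposable | $0$ | $2^{\Omega(n)}$ |
| Cavalar et al. (2025) | decomposable | $0$ | $2^{\Omega(n)}$ |
| **Thm. 1** (randomized) | decomposable | $1-\varepsilon$ | $\Omega(2^n/n^2)$ |
| **Thm. 3** (explicit) | decomposable | $1-\varepsilon$ | $2^{\Omega(n)}$ |

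**Contributions.** **i)** We introduce squared mixtures of random parities as a separating family (Sec. 2), together with a decomposition of monotonic PCs that remains informative up to size $2^n/n^2$ (Sec. 3). **ii)** We prove the lower bound above, and show that smaller monotonic PCs fit these mixtures essentially no better than the uniform distribution does (Sec. 4.1). **iii)** We give an explicit separating family (Sec. 4.2), and deep NPC²s that have exponentially small overlap with all small monotonic PCs (Sec. 4.3). Finally, **iv)** we derive nearly optimal separations for Born machines, constant-degree polynomials and non-negative rank (Sec. 4.4).

## 2 Subtractive Mixtures via Random Parities

We work with $n$ Boolean variables $\mathbf X$. We write $U$ for the uniform distribution on $\{0,1\}^n$, $\mathrm{TV}(p,q)=\frac12\sum_{\mathbf x}|p(\mathbf x)-q(\mathbf x)|$, and $\mathrm{KL}(p\|q)=\mathbb E_p\log(p/q)$. Logarithms are natural unless a base is shown, and $G$ is a standard Gaussian.

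Draw signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$ and vectors $\mathbf a_1,\dots,\mathbf a_m\in\{0,1\}^n$ independently and uniformly. For an integer $k\ge1$, define

$$\xi_i(\mathbf x)=\sigma_i(-1)^{\langle\mathbf a_i,\mathbf x\rangle},\qquad g=\frac1{\sqrt m}\sum_{i=1}^m\xi_i,\qquad p_k\propto (g^k)^2. \tag{2}$$

A parity is a product of univariate functions, and a product of parities is a parity. Hence $p_k$ is a squared NMM with at most $m^k$ components.

**Gaussian behavior.** For $\mathbf x\ne\mathbf y$ we have

$$\mathbb E\,\xi_i(\mathbf x)=0,\qquad \mathbb E\,\xi_i(\mathbf x)\xi_i(\mathbf y)=0. \tag{3}$$

The values of $g$ are thus pairwise independent. Each is distributed as $G_m$, the sum of $m$ independent uniform signs divided by $\sqrt m$. As a result, the TV distance and the KL divergence from $p_k$ to $U$ approach

$$\tau_k=\mathbb E\,(h(G)-1)_+,\qquad \kappa_k=\mathbb E\,[h(G)\log h(G)],\qquad\text{where } h(t)=\frac{t^{2k}}{(2k-1)!!}.$$

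We have $\tau_1\approx0.484$, $\kappa_1\approx0.730$, and $\tau_k\ge1-2^{-k/4}$ for even $k$ (App. B.3).

**Distributions as components.** Parities take negative values, which squared NMMs allow. They can be avoided by interpolation, as in Ben-Or's construction for symmetric polynomials. Since Vandermonde matrices are invertible, there are reals $\gamma_j$ with $(-1)^s=\sum_{j=1}^{n+1}\gamma_j\,j^s$ for $s=0,\dots,n$. Each function $j^{\langle\mathbf a,\mathbf x\rangle}$ is proportional to a product of Bernoulli distributions. So, with $n+1$ times as many components, all components in Eq. (1) can be distributions, and only the weights need be negative.

## 3 Decomposing Deep Monotonic Circuits

We now turn to the models for which we prove lower bounds. App. A recalls the standard terminology.

**Definition 1** (Monotonic PC). A *monotonic PC* is a smooth and decomposable circuit $c\not\equiv0$ over $\mathbf X$ with non-negative weights and non-negative univariate input functions. It encodes the distribution $q\propto c$. Its size $|c|$ is its number of edges.

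We do not assume structured-decomposability. A complete decision tree encodes any distribution as a monotonic PC of size $O(2^n)$.

### 3.1 Monotonic PCs as Mixtures of Tiles

The earlier lower bounds write a PC as a sum of products over balanced partitions of $\mathbf X$ and count the terms. This cannot give more than $2^{\lceil n/2\rceil}$, as that many terms always suffice. We instead allow any number of terms, drawn from a family of small sets with short descriptions.

**Definition 2** (Tile). Let $L\ge2$ be an integer. A non-negative function is *sparse* if it is non-zero on at most $L$ points. An *$L$-tile* is a set of at least $L^2$ assignments of the form

$$\{\mathbf x:\ \phi_1(\mathbf y_1)\,\phi_2(\mathbf y_2)\,\phi_3(\mathbf y_3)>1\},$$

where $(\mathbf Y_1,\mathbf Y_2,\mathbf Y_3)$ partitions $\mathbf X$ into possibly empty parts, $\mathbf y_i$ is the restriction of $\mathbf x$ to $\mathbf Y_i$, and each $\phi_i$ is sparse.

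For example, a rectangle $A\times B$ with $|A|=|B|=L$ is a tile, whatever the bipartition of $\mathbf X$. To see this, take $\phi_1=\mathbf 1_A$, $\phi_2=\mathbf 1_B$, $\mathbf Y_3=\emptyset$ and $\phi_3=2$.

**Proposition 1** (Tile decomposition). *Let $c$ be a monotonic PC encoding $q$, and let $L\ge2$. There is a set $H$ of at most $L^2(|c|+1)$ assignments such that $q$ is a convex combination of uniform distributions on $L$-tiles and a distribution supported on $H$.*

The proof is in App. B.1. It splits the output of each unit into a sparse part, which is passed upwards, and a spread-out part, which is set aside. It is a weighted version of the thin-set argument of Gashkov & Sergeev (2012), which concerns supports only (see App. C).

### 3.2 Random Parities on Tiles

Our second ingredient says that $g$ looks Gaussian on all tiles simultaneously.

**Proposition 2** (No tile is biased). *Let $F:\mathbb R\to\mathbb R$ be $1$-Lipschitz, $0<\delta\le1$, $L\ge32n/\delta^2$ and $m\ge L^4$. With probability at least $1-e^{-nL}$ over $g$, every $L$-tile $R$ satisfies*

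$$\frac1{|R|}\sum_{\mathbf x\in R}F(g(\mathbf x))\ \le\ \mathbb E\,F(G_m)+\delta .$$

We prove this in App. B.2. Although the values of $g$ are only pairwise independent, revealing the parities one at a time gives a failure probability of $e^{-\delta^2L^2/4}$ for each tile. There are only $e^{O(nL)}$ tiles, so a union bound applies.

## 4 Expressiveness of NPC²s and Consequences for Other Models

By Props. 1 and 2, a monotonic PC can adapt to $g$ only on the set $H$, which has $O(n^2)$ points per edge. We now draw the consequences.

### 4.1 Nearly Maximal Separation of NPC²s and Monotonic PCs

**Theorem 1** (Robust and nearly maximal separation). *For every $\varepsilon\in(0,\frac12]$ there is a constant $C$ such that the following holds for all large $n$. There is a shallow squared NMM $p$ over $n$ Boolean variables, with $n^{O(\log(1/\varepsilon))}$ components, such that every monotonic PC encoding a distribution $q$ with $\mathrm{TV}(p,q)\le1-\varepsilon$ has size at least*

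$$\frac{2^n}{Cn^2}.$$

*Moreover, there is a shallow squared NMM $p$ with $O(n^4)$ components for which size $\Omega(2^n/n^2)$ is needed to achieve either $\mathrm{TV}(p,q)\le0.48$ or $\mathrm{KL}(p\|q)\le0.72$.*

This follows from a sharper statement, which identifies the best error achievable below that size.

**Theorem 2** (Smaller monotonic PCs do not beat the uniform distribution). *For every integer $k\ge1$ and every $\eta\in(0,1]$ there is an integer $C$ such that, for $m=Cn^4$, the following hold with probability tending to $1$ as $n\to\infty$.*

*(a) $|\mathrm{TV}(p_k,U)-\tau_k|\le\eta$ and $|\mathrm{KL}(p_k\|U)-\kappa_k|\le\eta$.*

*(b) Every $q$ encoded by a monotonic PC of size at most $2^n/(Cn^2)$ satisfies $\mathrm{TV}(p_k,q)\ge\tau_k-\eta$ and $\mathrm{KL}(p_k\|q)\ge\kappa_k-\eta$.*

Both theorems are proved in App. B.3. Since $\mathrm{KL}(p_k\|q)$ is the loss in expected log-likelihood, no learning algorithm and no amount of data can close this gap.

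### 4.2 An Explicit Separation

If an unspecified constant in the exponent is acceptable, randomness is not needed. Fix an explicit family of simple graphs $\Gamma=(V,E)$ with $n=|V|$, maximum degree at most $\Delta$, and expansion $\zeta>0$. The latter means that at least $\zeta|S|$ edges leave each set $S$ of at most $n/2$ vertices (Hoory et al., 2006). Let

$$g_\Gamma(\mathbf x)=|E|^{-1/2}\sum\nolimits_{vw\in E}(-1)^{x_v+x_w}.$$

For a fixed polynomial $P$, the function $P(g_\Gamma)^2$ is a squared NMM with $O(n^{\deg P})$ components.

**Theorem 3** (Explicit robust separation). *There is $\alpha>0$, depending only on $\Delta$ and $\zeta$, with the following property. For every $\varepsilon\in(0,1)$ there is a polynomial $P$, independent of $n$, such that for all large $n$ the distribution $p\propto P(g_\Gamma)^2$ satisfies $\mathrm{TV}(p,q)>1-\varepsilon$ for every $q$ encoded by a monotonic PC of size at most $2^{\alpha n}$.*

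We prove this in App. B.4. We choose $P$ so that $g_\Gamma$ concentrates near zero under $p$, and show that this cannot happen under a spread-out balanced product.

### 4.3 Amplifying the Error with Depth

In Thm. 1, the exponent in the number of components grows as $\varepsilon$ shrinks. One additional product unit avoids this, at the price of a smaller lower bound.

**Corollary 1** (Exponentially small overlap). *There is a constant $C$ such that, for all large $b$ and all multiples $n$ of $b$, some structured-decomposable circuit $c$ of size $O(nb^4)$ has the following property. For $p\propto c^2$ and every $q$ encoded by a monotonic PC of size at most $2^b/(Cb^2)$,*

$$\mathrm{TV}(p,q)\ge1-0.88^{\,n/b},\qquad \mathrm{KL}(p\|q)\ge0.72\,n/b .$$

Up to a logarithmic factor, no polynomial-size NPC² forces a worse trade-off between size and KL divergence. Say that $c$ has *width* $K$ if there is a binary tree with leaves $\mathbf X$ such that, for the leaf set $\mathbf Y$ of each subtree, $c$ has rank at most $K$ as a matrix indexed by assignments to $\mathbf Y$ and $\mathbf X\setminus\mathbf Y$. This covers the tensorized circuits of Loconte et al. (2024) with univariate inputs and at most $K$ units per layer.

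**Proposition 3** (Limit of the advantage). *Let $c$ have width $K$, let $p\propto c^2$, and let $1\le b\le n$ be an integer. Some monotonic PC of size $O(n4^b)$ encodes a distribution $q$ with $\mathrm{KL}(p\|q)\le(2n/b)\log K$.*

See App. B.5 for both proofs.

### 4.4 Other Models

**Born machines and hidden Markov models.** A sum of $K$ factorized components is a matrix-product state of rank $K$, so the distributions in Thm. 1 are Born machines (Glasser et al., 2019) of polynomial rank. An inhomogeneous hidden Markov model with $r$ states is a monotonic PC of size $O(nr^2)$. It therefore needs $\Omega(2^{n/2}/n^{3/2})$ states to approximate them, while $2^{\lceil n/2\rceil}$ states suffice for any distribution.

**Monotone arithmetic circuits.** Cavalar et al. (2025) give polynomials of constant degree $d$ in $M$ variables with nearly linear depth-three circuits and monotone complexity $(M/d)^{\Omega(d)}$. They ask whether $\Omega(\binom Md)$ is attainable. We reach this bound up to a factor $\log^2M$, though not with an explicit polynomial.

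**Non-negative rank.** Kwan et al. (2022) construct $N\times N$ matrices whose non-negative rank exceeds their rank by a factor $N^{1-O(\log\log N/\sqrt{\log N})}$. We improve the factor to $\Omega(N/\log^{10}N)$.

**Corollary 2.** *Fix $d\ge2$ and let $N$ be a large power of two.*

*(a) Some polynomial of degree $d$ in $dN$ variables with non-negative coefficients has a depth-three circuit of size $O(N\log^8N)$, but requires monotone arithmetic circuits of size $\Omega(N^d/\log^2N)$.*

*(b) Some non-negative $N\times N$ matrix has rank $O(\log^8N)$ and non-negative rank $\Omega(N/\log^2N)$.*

The proof is in App. B.6.

## 5 Discussion & Conclusion

The advantage of squared subtractive mixtures survives any constant total variation error below $1$. It holds against all decomposable monotonic PCs, and the lower bound is within a factor $O(n^2)$ of the largest possible one. Three questions remain open. The first is to obtain Thm. 1 for an explicit family, as Thm. 3 only gives $2^{\Omega(n)}$. The second is to determine the right polynomial factor in $2^n/n^2$. The third is whether one fixed polynomial number of components can force error $1-o(1)$ at size $2^n/\mathrm{poly}(n)$.

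## A Circuits

A *circuit* is a directed acyclic graph with one output unit. Each unit $v$ computes a function $c_v$ of a set of variables $\mathrm{sc}(v)$, its *scope*. Input units compute functions of one variable. Inner units compute a weighted sum or a product of their inputs, and their scope is the union of the input scopes. The output has scope $\mathbf X$.

A circuit is *smooth* if the inputs of each sum have equal scopes, and *decomposable* if the inputs of each product have disjoint scopes. It is *structured-decomposable* if, in addition, products with the same scope partition it identically. We use two known facts.

**Lemma A.1** (Conditionals). *Let a monotonic PC $c$ encode $q$, let $\mathbf Y\neq\emptyset$ and $\mathbf Z$ be disjoint sets of variables, and let $q(\mathbf z)>0$. Then $q(\mathbf Y\mid\mathbf z)$ is encoded by a monotonic PC of size at most $|c|$.*

*Proof.* Evaluate the input units over $\mathbf Z$ at $\mathbf z$. Replace each input unit outside $\mathbf Y\cup\mathbf Z$ by the sum of its two values. By smoothness and decomposability, the output is now proportional to $q(\mathbf Y,\mathbf z)$. Units whose scope misses $\mathbf Y$ have become non-negative constants, and by smoothness the only other units they feed are products. Delete them, and move the constants up into the next sum weights or into the normalization. ∎

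**Theorem A.1** (Martens & Medabalimi, 2014; see also Loconte et al., 2024, App. B.5). *A monotonic PC $c$ over $n\ge3$ variables computes a sum of at most $|c|^2$ products $f(\mathbf Y)f'(\mathbf Z)$ of non-negative functions. In each product, $(\mathbf Y,\mathbf Z)$ is a partition of $\mathbf X$ with $n/3\le|\mathbf Y|,|\mathbf Z|\le2n/3$, which may depend on the product.*

## B Proofs

### B.1 Tile Decomposition

*Proof of Prop. 1.* Bypass products with one input, and replace each product with $d\ge2$ inputs by $d-1$ binary products. Afterwards, the number of product units plus the number of edges entering sum units is at most the original size $|c|$.

**Splitting a function.** Let $f\ge0$ be a function on a finite set. Let $\theta(f)$ be its $L$-th largest value, counted with multiplicity, or $0$ if the set has fewer than $L$ points. Write

$$f=f^\flat+f^\sharp,\qquad f^\flat=\min\{f,\theta(f)\},\qquad f^\sharp=(f-\theta(f))_+ .$$

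Then $f^\sharp$ is sparse. Moreover, $f^\flat$ is a non-negative combination of indicators of $L$-element sets. Indeed, $f^\flat=\int_0^{\theta(f)}\mathbf 1[f>t]\,dt$, and $\{f>t\}$ has at least $L$ points when $t<\theta(f)$. The indicator of such a set is a positive multiple of the sum of the indicators of its $L$-element subsets.

**Splitting the circuit.** We define a sparse function $s_v$ of $\mathrm{sc}(v)$ for each unit $v$, from the inputs upwards. For an input unit let $s_v=c_v$, which is sparse since $L\ge2$. For a sum $c_v=\sum_i\omega_ic_i$ let $f_v=\sum_i\omega_is_i$. For a product $c_v=c_ic_j$ let $f_v=s_is_j$. In both cases let $s_v=f_v^\sharp$.

We claim that

$$c_v=s_v+\sum\nolimits_w f_w^\flat\,b_{w,v}, \tag{4}$$

where $w$ ranges over the inner units with $\mathrm{sc}(w)\subseteq\mathrm{sc}(v)$, and $b_{w,v}\ge0$ is a function of $\mathrm{sc}(v)\setminus\mathrm{sc}(w)$. For input units, take all $b_{w,v}=0$. For sums and products, respectively,

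$$c_v-f_v=\sum\nolimits_i\omega_i(c_i-s_i),\qquad c_v-f_v=(c_i-s_i)\,c_j+s_i\,(c_j-s_j).$$

By induction, both right-hand sides have the form of the sum in Eq. (4). The first case uses smoothness and the second uses decomposability. As $f_v=s_v+f_v^\flat$, the claim follows.

At the output unit $o$, writing $b_w=b_{w,o}$, we obtain

$$c=s_o+\sum\nolimits_w f_w^\flat\,b_w^\flat+\sum\nolimits_w f_w^\flat\,b_w^\sharp .$$

**Collecting the terms.** All terms are non-negative, and we treat each kind in turn.

- We put the support of $s_o$, which has at most $L$ points, into $H$.
- Each $f_w^\flat b_w^\flat$ is a non-negative combination of indicators of $L\times L$ rectangles, which are tiles.
- If $w$ is a sum with $d$ inputs, then $f_w^\flat$ is non-zero on at most $dL$ points. We put the support of $f_w^\flat b_w^\sharp$, which has at most $dL^2$ points, into $H$.
- If $w$ is a product with inputs $i,j$, let $\theta=\theta(f_w)$ and $\psi=f_w^\flat b_w^\sharp=\min\{s_is_j,\theta\}\,b_w^\sharp$. For $t>0$,
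$$\{\psi>t\}=\{s_i\,s_j\,\phi_t>1\},\qquad \phi_t=t^{-1}\,b_w^\sharp\cdot\mathbf 1[\theta\,b_w^\sharp>t].$$
Since $\phi_t$ is sparse, this level set is a tile whenever it has at least $L^2$ points. The remaining level sets are nested, so their union has fewer than $L^2$ points, and we put it into $H$. Now $\psi=\int_0^\infty\mathbf 1[\psi>t]\,dt$ is a non-negative combination of tile indicators plus a non-negative function supported on $H$.

In total, $|H|\le L+L^2|c|$. Normalizing $c$ concludes the proof. ∎

### B.2 No Tile Is Biased

**Lemma B.1.** *There are at most $e^{7nL}$ $L$-tiles.*

*Proof.* We may assume $L^2\le2^n$, as otherwise there are none. There are $3^n$ choices of partition. The support $A_i$ of $\phi_i$ is non-empty, so it can be given as a list of $L$ assignments to $\mathbf Y_i$, with repetitions allowed. Hence there are at most $2^{nL}$ choices of $(A_1,A_2,A_3)$.

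The tile is the subset of $A_1\times A_2\times A_3$ on which $\log\phi_1+\log\phi_2+\log\phi_3>0$. These functions lie in a vector space of dimension at most $3L$. The positivity sets of a $D$-dimensional space of functions have VC dimension at most $D$ (Dudley, 1978), so on $M$ points there are at most $(M+1)^D$ of them (Sauer, 1972). Here $M+1\le L^3+1\le2^{3n/2+1}$. The logarithm of the number of tiles is therefore at most

$$n\log3+nL\log2+3L\big(\tfrac{3n}2+1\big)\log2\ \le\ nL\,(\log3+8.5\log2)\ <\ 7nL.\qquad∎$$

*Proof of Prop. 2.* Fix a tile $R$ and let $\Phi=|R|^{-1}\sum_{\mathbf x\in R}F(g(\mathbf x))$, so that $\mathbb E\Phi=\mathbb EF(G_m)$. We use the exponential martingale method, as in Freedman (1975).

Let $g_i=m^{-1/2}\sum_{j\le i}\xi_j$. Let $F_i(t)=\mathbb E\,F(t+m^{-1/2}\sum_{j>i}\epsilon_j)$, where $\epsilon_1,\dots,\epsilon_m$ are independent uniform signs. Each $F_i$ is $1$-Lipschitz, and $F_{i-1}(t)$ is the mean of the two values $F_i(t\pm m^{-1/2})$. Since $\xi_i(\mathbf x)\in\{\pm1\}$, we have the exact identity

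$$F_i(g_i(\mathbf x))-F_{i-1}(g_{i-1}(\mathbf x))=d_i(\mathbf x)\,\xi_i(\mathbf x),$$

where

$$d_i(\mathbf x)=\tfrac12\big[F_i(g_{i-1}(\mathbf x)+m^{-1/2})-F_i(g_{i-1}(\mathbf x)-m^{-1/2})\big].$$

The function $d_i$ is determined by $\xi_1,\dots,\xi_{i-1}$, and $|d_i|\le m^{-1/2}$. Telescoping gives

$$\Phi-\mathbb E\Phi=\sum_{i=1}^mD_i,\qquad D_i=\frac1{|R|}\sum_{\mathbf x\in R}d_i(\mathbf x)\,\xi_i(\mathbf x).$$

We have $|D_i|\le m^{-1/2}$. Write $\mathbb E_{i-1}$ for expectation given $\xi_1,\dots,\xi_{i-1}$. By Eq. (3),

$$\mathbb E_{i-1}D_i=0,\qquad \mathbb E_{i-1}D_i^2=\frac1{|R|^2}\sum_{\mathbf x\in R}d_i(\mathbf x)^2\le\frac1{mL^2}.$$

Take $\lambda=\delta L^2/2\le\sqrt m$. As $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E_{i-1}e^{\lambda D_i}\le\exp(\lambda^2/(mL^2))$. Iterating over $i$ and applying Markov's inequality,

$$\Pr[\Phi-\mathbb E\Phi>\delta]\le\exp(\lambda^2/L^2-\lambda\delta)=\exp(-\delta^2L^2/4)\le e^{-8nL}.$$

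A union bound using Lem. B.1 concludes the proof. ∎

### B.3 Nearly Maximal Separation

*Proof of Thm. 2.* Write $p=p_k$. Limits are taken as $n\to\infty$ with $C$ fixed, and hold in probability over $g$. None of the $o(1)$ terms depends on $q$.

**The values of $g$.** Let $\phi$ be continuous and of polynomial growth. The random variable $\mathbb E_U\phi(g)$ has mean $\mathbb E\phi(G_m)$. By pairwise independence, its variance is $2^{-n}\operatorname{Var}\phi(G_m)$. Each moment of $G_m$ is bounded uniformly in $m$, so the central limit theorem and Chebyshev's inequality give

$$\mathbb E_U\,\phi(g)\to\mathbb E\,\phi(G). \tag{5}$$

In particular $Z=\mathbb E_Uh(g)\to1$, so with probability tending to $1$ the distribution $p=U\cdot h(g)/Z$ is well defined. Part (a) follows from Eq. (5), because

$$\big|\mathrm{TV}(p,U)-\mathbb E_U(h(g)-1)_+\big|\le|1-Z|,\qquad \mathrm{KL}(p\|U)=\frac{\mathbb E_U[h(g)\log h(g)]}Z-\log Z.$$

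Let $M=2(\mathbb E\,h(G)^2)^{1/2}$. By Cauchy–Schwarz and Eq. (5), with probability tending to $1$,

$$p(H)\le M\sqrt{U(H)}\quad\text{for all sets }H. \tag{6}$$

**Test functions.** For $B>1$, consider the bounded Lipschitz functions

$$F_1=\min\{1,\,B(h-1)_+\},\qquad F_2=\min\{B,\,\max\{h,1/B\}\}.$$

Note that $|\log F_2|\le|\log h|$ and $F_2\le h+1$. By dominated convergence, we can fix $B$ so large that

$$\mathbb E[(h(G)-1)F_1(G)]\ge\tau_k-\tfrac\eta4,\qquad \mathbb E[h(G)\log F_2(G)]-\mathbb EF_2(G)+1\ge\kappa_k-\tfrac\eta4. \tag{7}$$

Let $\Lambda\ge1$ be a Lipschitz constant for both functions. Set $\delta=\eta/(8\Lambda)$, $\ell=\lceil32/\delta^2\rceil$ and $L=\ell n$. Choose an integer $C\ge\ell^4$ such that

$$(1+2\log B)\,M\sqrt{2\ell^2/C}\le\eta/4 .$$

Then $m\ge L^4$. Apply Prop. 2 to $F_1/\Lambda$ and $F_2/\Lambda$, and use $\mathbb EF_j(G_m)\to\mathbb EF_j(G)$. With probability tending to $1$, the average of $F_j(g)$ over every tile is at most $\mathbb EF_j(G)+\eta/4$, for $j=1,2$. From now on, assume this event and Eq. (6).

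**Testing a monotonic PC.** Let $q$ be encoded by a monotonic PC of size at most $2^n/(Cn^2)$, and take $H$ from Prop. 1. For large $n$ we have $U(H)\le2\ell^2/C$. Hence Eq. (6) gives

$$(1+2\log B)\,p(H)\le\eta/4. \tag{8}$$

Let $T_j$ equal $F_j(g)$ outside $H$ and $\min F_j$ on $H$. Then $T_j\le F_j(g)$ everywhere, and $T_j\le\mathbb EF_j(G)$ on $H$. Averaging over the convex combination in Prop. 1,

$$\mathbb E_qT_j\le\mathbb EF_j(G)+\eta/4. \tag{9}$$

Since $0\le T_1\le1$, Eqs. (5) and (7)–(9) give

$$\begin{aligned}\mathrm{TV}(p,q)&\ge\mathbb E_pT_1-\mathbb E_qT_1\\&\ge\mathbb E[h(G)F_1(G)]-o(1)-p(H)-\mathbb EF_1(G)-\tfrac\eta4\\&\ge\tau_k-\tfrac{3\eta}4-o(1).\end{aligned}$$

Jensen's inequality gives $\mathrm{KL}(p\|q)\ge\mathbb E_p\log T_2-\log\mathbb E_qT_2$. Using $\log y\le y-1$ and $1/B\le F_2\le B$,

$$\begin{aligned}\mathrm{KL}(p\|q)&\ge\mathbb E[h(G)\log F_2(G)]-o(1)-2p(H)\log B-\mathbb EF_2(G)-\tfrac\eta4+1\\&\ge\kappa_k-\tfrac{3\eta}4-o(1).\end{aligned}$$

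This proves part (b). ∎

*Proof of Thm. 1.* For even $k$ we have

$$\frac{(2k-1)!!}{((k-1)!!)^2}=\prod_{j=1}^{k/2}\frac{k+2j-1}{2j-1}\ge2^{k/2}.$$

As $\mathbb Eh(G)=1$, it follows that

$$1-\tau_k=\mathbb E\min\{h(G),1\}\le\mathbb E\sqrt{h(G)}=\frac{(k-1)!!}{\sqrt{(2k-1)!!}}\le2^{-k/4}.$$

Apply Thm. 2 with $\eta=\varepsilon/3$ and the least even $k$ such that $2^{-k/4}\le\varepsilon/3$. Every monotonic PC of size at most $2^n/(Cn^2)$ is then at TV distance at least $1-2\varepsilon/3$ from $p_k$. For large $n$, the mixture has at most $(Cn^4)^k\le n^{5k}$ components, where $k=O(\log(1/\varepsilon))$.

For the second statement, take $k=1$ and $\eta=0.003$. Since $(t^2-1)e^{-t^2/2}$ is the derivative of $-te^{-t^2/2}$, we have $\tau_1=\sqrt{2/(\pi e)}>0.4839$. Also, $\kappa_1=\mathbb E[G^2\log G^2]$ is the expected logarithm of a $\chi^2$ variable with three degrees of freedom. This equals $2-\gamma-\log2>0.729$, where $\gamma$ is Euler's constant. Hence $\tau_1-\eta>0.48$ and $\kappa_1-\eta>0.72$. ∎

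### B.4 Explicit Separation

We use Beckner's complex hypercontractive inequality, written in bilinear form by Hölder's inequality. Norms are taken with respect to uniform probability measures.

**Theorem B.1** (Beckner, 1975). *Let $\omega\in[-1,1]$ and $s=1+\omega^2$. For all $f,f':\{\pm1\}^r\to\mathbb C$ and independent uniform $\mathbf y,\mathbf z\in\{\pm1\}^r$,*

$$\Big|\mathbb E\Big[f(\mathbf y)f'(\mathbf z)\prod\nolimits_{j=1}^r(1+\mathrm i\,\omega\,y_jz_j)\Big]\Big|\le\|f\|_s\,\|f'\|_s .$$

Let $\beta=\zeta/(6\Delta^2)$. Note that $|E|=\Theta(n)$ and $|E|\le\Delta n/2$.

**Lemma B.2.** *Let $\varphi\ge0$ be a product of a function of $\mathbf Y$ and a function of $\mathbf Z$, for a partition as in Thm. A.1. Suppose that $\|\varphi\|_1\le1$ and $\|\varphi\|_\infty\le2^{\beta n/4}$. Then*

$$\big|\mathbb E_U[\varphi\,e^{\mathrm itg_\Gamma}]\big|\le e^{-\beta t^2/(4\Delta)}\qquad\text{whenever } |t|\le\tfrac\pi4\sqrt{|E|}.$$

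*Proof.* At least $\zeta n/3$ edges cross the partition. Repeatedly select a crossing edge and discard all edges that touch a neighbor of one of its endpoints. Each step discards at most $2\Delta^2$ edges, so we obtain an induced matching of $r\ge\beta n$ crossing edges.

Let $\vartheta=t/\sqrt{|E|}$, and condition on all variables outside the matching. Let $y_j,z_j\in\{\pm1\}$ be the values of $(-1)^{x_v}$ at the endpoints of the $j$-th matching edge in $\mathbf Y$ and $\mathbf Z$. Every other edge has at most one free endpoint. Therefore

$$\varphi\,e^{\mathrm itg_\Gamma}=f(\mathbf y)f'(\mathbf z)\prod\nolimits_{j=1}^re^{\mathrm i\vartheta y_jz_j}$$

for some complex functions $f,f'$ with $|f(\mathbf y)f'(\mathbf z)|=\varphi$.

We have $e^{\mathrm i\vartheta y_jz_j}=\cos\vartheta\,(1+\mathrm i\tan\vartheta\,y_jz_j)$. Apply Thm. B.1 with $\omega=\tan\vartheta$ and $s=1/\cos^2\vartheta$. It bounds the modulus of the conditional expectation by $\cos^r\vartheta$ times the conditional $s$-norm of $\varphi$. Averaging over the conditioning, and using Jensen's inequality and $\|\varphi\|_1\le1$, we get

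$$\big|\mathbb E_U[\varphi\,e^{\mathrm itg_\Gamma}]\big|\le\cos^r\!\vartheta\;\|\varphi\|_s\le\cos^r\!\vartheta\;\|\varphi\|_\infty^{1-1/s}.$$

Now $1-1/s=\sin^2\vartheta$ and $\cos\vartheta\le e^{-\sin^2\vartheta/2}$, so the right-hand side is at most $\exp(-\frac{\beta n}4\sin^2\vartheta)$. Finally, $\sin^2\vartheta\ge\vartheta^2/2\ge t^2/(\Delta n)$ for $|\vartheta|\le\pi/4$. ∎

*Proof of Thm. 3.* Let $\alpha=\beta/20$. Choose $B$ with $(1+\beta B^2/(2\Delta))^{-1/2}\le\varepsilon/3$, and let

$$F(t)=e^{-B^2t^2/2}=\mathbb E\,e^{\mathrm iBGt}.$$

Polynomials are dense in $L^2$ of the Gaussian measure. By approximating the indicator of a short interval around $0$, we obtain a polynomial $P\ne0$ with $\mathbb E[P(G)^2F(G)]\ge(1-\varepsilon/3)\,\mathbb E[P(G)^2]$.

**The monotonic PC.** By Thm. A.1, $q$ is a convex combination of at most $2^{2\alpha n}$ product distributions $q_j=q_j'(\mathbf Y_j)\,q_j''(\mathbf Z_j)$. Let $H_j$ be the set of assignments for which $q_j'>2^{-|\mathbf Y_j|+\beta n/8}$ or $q_j''>2^{-|\mathbf Z_j|+\beta n/8}$. Then $U(H_j)\le2^{1-\beta n/8}$, so $H=\bigcup_jH_j$ satisfies $U(H)=o(1)$.

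Lem. B.2 applies to $\varphi_j=2^nq_j\mathbf 1_{H_j^c}$. Averaging it over $t=BG$, and using the trivial bound $1$ for large $|t|$, gives

$$\mathbb E_U[\varphi_jF(g_\Gamma)]\le\mathbb E\,e^{-\beta B^2G^2/(4\Delta)}+\Pr\big[|BG|>\tfrac\pi4\sqrt{|E|}\big]\le\tfrac\varepsilon3+o(1).$$

Thus $T=F(g_\Gamma)\mathbf 1_{H^c}$ satisfies $\mathbb E_qT\le\varepsilon/3+o(1)$.

**The squared mixture.** For fixed $j$, the quantity $|E|^{j/2}\,\mathbb E_Ug_\Gamma^j$ counts the $j$-tuples of edges that cover each vertex an even number of times. Every connected component of such a tuple has at least two edges, counted with multiplicity. As the degree is bounded, $o(n^{j/2})$ tuples have fewer than $j/2$ components. The others exist only for even $j$ and consist of disjoint doubled edges, and there are $(1+o(1))(j-1)!!\,|E|^{j/2}$ of them.

Hence all moments of $g_\Gamma$ under $U$ converge to those of $G$, and Eq. (5) holds for $g_\Gamma$. It follows that $\mathbb E_pF(g_\Gamma)\ge1-\varepsilon/3-o(1)$. By Cauchy–Schwarz, $p(H)=O(\sqrt{U(H)})=o(1)$. Since $0\le T\le1$,

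$$\mathrm{TV}(p,q)\ge\mathbb E_pT-\mathbb E_qT\ge1-\tfrac{2\varepsilon}3-o(1).\qquad∎$$

### B.5 Deep NPC²s

*Proof of Cor. 1.* Take $g$ over $b$ variables as in the second statement of Thm. 1, and let $\pi\propto g^2$. Split $\mathbf X$ into $t=n/b$ blocks and let $c=\prod_{j=1}^tg(\mathbf X^{(j)})$. This is a structured-decomposable circuit of size $O(nb^4)$, and $p=\pi^{\otimes t}$.

Let $q_j$ be the conditional distribution of block $j$ under $q$, given values of the earlier blocks that have positive probability. By Lem. A.1 and Thm. 1, we have $\mathrm{KL}(\pi\|q_j)\ge0.72$ and $\mathrm{TV}(\pi,q_j)\ge0.48$. If $\mathrm{KL}(p\|q)$ is finite, the chain rule shows that it is at least $0.72\,t$.

For the TV distance, a standard inequality gives $\sum\sqrt{\pi q_j}\le(1-\mathrm{TV}(\pi,q_j)^2)^{1/2}<0.88$. Summing out the blocks from last to first,

$$1-\mathrm{TV}(p,q)=\sum\min\{p,q\}\le\sum\sqrt{pq}\le0.88^t.\qquad∎$$

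*Proof of Prop. 3.* While at least $b$ variables are unused, take a minimal subtree containing at least $b$ unused variables. These variables form a block $\mathbf B_j$ of size at most $2b$. Let $\mathbf Y_j$ be the set of all leaves of this subtree. There are at most $n/b$ steps, and any remaining variables form a last block.

Let $q$ be the product of the marginals of $p$ on the blocks, which has a monotonic PC of size $O(n4^b)$. All blocks after $\mathbf B_j$ avoid $\mathbf Y_j$. So, in terms of mutual information under $p$,

$$\mathrm{KL}(p\|q)=\sum\nolimits_jI(\mathbf B_j;\mathbf B_{>j})\le\sum\nolimits_jI(\mathbf Y_j;\mathbf X\setminus\mathbf Y_j),$$

with at most $n/b$ terms. For one term, consider the matrix $A$ with entries $p(\mathbf y,\mathbf z)/\sqrt{p(\mathbf y)p(\mathbf z)}$, restricted to positive marginals. Its rank is at most $K^2$, and its operator norm is at most $1$ by Cauchy–Schwarz. Jensen's inequality then bounds the term by $\log\|A\|_F^2\le2\log K$. ∎

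### B.6 Arithmetic Circuits and Non-negative Rank

*Proof of Cor. 2.* (a) We group variables as Cavalar et al. (2025) do. Let $n=d\log_2N$, split $\mathbf x$ into $d$ equal blocks, and take $g$ as in the second statement of Thm. 1. Define

$$Q=\sum\nolimits_{\mathbf x}g(\mathbf x)^2\prod\nolimits_{j=1}^dz_{j,\mathbf x^{(j)}} .$$

The function $g^2$ is a combination of $O(n^8)$ parities. Each contributes a product of $d$ linear forms with $N$ terms, which gives the upper bound.

Consider a monotone circuit of size $S$ for $Q$, and remove the gates that compute zero or do not reach the output. As nothing cancels, each gate has a monomial $\mu$ such that $\mu$ times any monomial of the gate is a monomial of $Q$. All monomials of a gate therefore use the same blocks, once each.

Absorb constants into weights, and substitute for $z_{j,\mathbf y}$ the product of univariate indicators expressing $\mathbf X^{(j)}=\mathbf y$. The result is a smooth and decomposable monotonic PC for $p_1$ of size $O(S+N\log N)$. By Thm. 1 and $d\ge2$, we get $S=\Omega(N^d/\log^2N)$.

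(b) For $d=2$, view $g^2$ as an $N\times N$ matrix. Each parity has rank one, so its rank is $O(\log^8N)$. A non-negative factorization of rank $r$ gives a monotonic PC of size $O(rN)$, by encoding each factor as a decision tree. Thm. 1 then gives $r=\Omega(N/\log^2N)$. ∎

## C Additional Related Works

**Squared circuits.** Loconte et al. (2025) and Wang & Van den Broeck (2025) show that monotonic PCs can in turn be exponentially smaller than a single real square, and they propose sums of squares as a remedy. Our separating distributions belong to those larger classes too. Leland & Choi (2025) study approximation by PCs, including the cost of determinism.

**Separations for a fixed partition.** The quantum protocol of Ambainis et al. (2003) for sampling disjoint sets yields an error-tolerant separation of order $2^{\Omega(\sqrt n)}$ across one fixed partition. The matrices of Kwan et al. (2022) are entrywise squares with nearly maximal non-negative rank. That result is exact and for one partition, and its rank bound is superpolynomial in the number of bits.

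**Lower bound techniques.** Charging each gate for a bounded number of monomials, when the support contains no large rectangle, is the method of Gashkov & Sergeev (2012); see Jukna (2014) for an exposition. The union bound over small rectangles follows the existence proof for two-source extractors (Chor & Goldreich, 1988), and Raz & Yehudayoff (2011) used extractor-like properties for monotone lower bounds. Lem. B.2 is a version of the anti-concentration of inner products on large rectangles, due to Chakrabarti & Regev (2012) and studied further by Rao & Yehudayoff (2022). Induced matchings in expanders were used for circuit lower bounds by de Colnet & Mengel (2021), among others.
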